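\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\lagr}{\mathcal{F}}
\newcommand{\En}{\operatorname{E}}
\newcommand{\Id}{\mathcal{I}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{From Recurrent to Hybrid Energy-Based Models:\\ A Sharp Threshold for the Exact Elimination of Hidden Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid energy-based models (EBMs) replace the hidden dynamics of a layered modern Hopfield network by static maps, and their port-Hamiltonian variant multiplies the resulting gradient by a state-dependent matrix. We ask when such a replacement is exact. For networks with a linear visible layer and $1$-Lipschitz hidden activations, we prove that it is exact whenever $T+B\prec\Id$, where $T$ holds the hidden time constants and $B$ the weights between hidden layers. A graph over the visible layer then tracks every trajectory exponentially and carries a hybrid port-Hamiltonian EBM with a symmetric metric. The visible-hidden weights are unrestricted. For hidden layers no slower than the visible one, the threshold is sharp in the worst case over hidden weights of given norms, at every depth of three or more. With equal time constants, arbitrarily weak coupling between two hidden layers can destroy the reduction. In contrast, a single hidden layer with bounded $C^1$ activation always reduces, in a filtered coordinate, to the feedforward hybrid model with the same weights and a Hessian metric. Conversely, a smooth port-Hamiltonian field with nondegenerate equilibria is, on a ball and after slowing time, a $C^1$ reduction of a recurrent EBM with suitably chosen $C^1$ activations if and only if its linearizations at the equilibria are diagonalizable over the reals.
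\end{abstract}

\section{INTRODUCTION}
\emph{Energy-based models} (EBMs) of modern Hopfield type are recurrent networks with symmetric weights whose activations are gradients of convex functions~\cite{KH21,K21}. Every layer has its own state. This is inconvenient in system identification, where the data describe a first-order equation for the visible layer alone. Betteti and Laurenti~\cite{BL26} therefore proposed the \emph{hybrid} EBM, in which the hidden states are static functions of the visible one. They also proposed a port-Hamiltonian extension, in which the energy gradient is multiplied by a learned matrix field $Q(x)$. The architecture has since been extended to controlled systems~\cite{BLL26}. In both works the static maps and the matrix $Q$ are modeling choices, and their relation to the trajectories of the recurrent network is not studied.

The usual justification for static hidden layers is the adiabatic limit, in which the hidden time constants tend to zero~\cite{KH21,K21}. Recent work eliminates hidden layers from the energy~\cite{HHL26}, or applies singular perturbation theory~\cite{F79} to Hopfield networks with two time scales~\cite{BMP26}. Singular perturbation theory requires time constants below an unspecified threshold that depends on the weights. The spectral gap condition for inertial manifolds~\cite{M91} is explicit, but it requires the gap between the decay rates to dominate the Lipschitz constant of the coupling, and so deteriorates as the visible-hidden weights grow. Neither applies to the recurrent model of~\cite{BL26}, whose layers all have the same time constant.

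\medskip
\noindent\textbf{Contributions.}
We show that static maps combined with a metric are the exact form that a recurrent EBM takes once its hidden layers are eliminated, and we determine when the elimination is guaranteed. Throughout, the visible layer is linear with time constant one, and the hidden activations are $1$-Lipschitz. We prove:
\begin{itemize}
\item an \emph{exact reduction} at any depth under the condition $T+B\prec\Id$, which does not involve the visible-hidden weights and allows nonsmooth activations (Theorem~\ref{thm:red});
\item \emph{worst-case sharpness} for two or more hidden layers with time constants at most one: beyond the threshold, a network can have a connecting orbit that no first-order autonomous model of its visible layer reproduces (Theorem~\ref{thm:sharp});
\item a \emph{reduction with equal time constants} for one hidden layer with bounded $C^1$ activation, in which the energy is exactly the hybrid energy of~\cite{BL26} and the state is a low-pass filter of the visible layer (Theorem~\ref{thm:one});
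\item a \emph{converse}: if the activations may be chosen freely and time may be slowed, complex eigenvalues and Jordan blocks at equilibria are the only obstruction to realizing a smooth nondegenerate port-Hamiltonian field on a ball by a recurrent EBM, and three layers suffice (Theorem~\ref{thm:conv}).
\end{itemize}
The construction in Theorem~\ref{thm:red} follows the weighted-$L^2$ and circle-criterion approach to invariant manifolds~\cite{S86,M91,A20,MFS18}. Its new ingredient is Lemma~\ref{lem:key}, which shows that the loop through the visible layer has a favorable sign whatever its strength. A linear precursor of this independence is the $\tan2\theta$ theorem of Davis and Kahan~\cite{DK70}. Other borrowed ideas are credited where they are used.

Section~2 collects the tools and Section~3 states the problem. Section~4 proves the reduction and Section~5 its sharpness. Section~6 treats equal time constants, and Section~7 proves the converse. Section~8 gives an explicit example, and Section~9 concludes.

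\section{PRELIMINARIES}
\noindent\textbf{Notation.}
The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, $\Id$ the identity, and $\prec,\preceq$ the order on symmetric matrices. We write $Df$ for a Jacobian, $D^2f$ for a Hessian, and $\Phi_f^t$ for the flow of a vector field $f$. A solution is \emph{bounded complete} if it is defined and bounded on all of $\real$. Equilibria and the orbits connecting them are examples. Differential inequalities for norms and eigenvalues hold almost everywhere (a.e.).

\subsection{Weighted spaces}\label{sec:weighted}
Let $J$ be $(-\infty,0]$ or $\real$, and let $\lambda>0$. The space $L^2_\lambda(J)$ consists of the functions $u$ with $e^{\lambda t}u\in L^2(J)$. For $J=(-\infty,0]$ it contains all bounded functions. Consider
\[
\tau\dot u=-u+v,\qquad v\in L^2_\lambda(J).
\]
If $\lambda\tau<1$, this equation has exactly one solution in $L^2_\lambda(J)$, obtained by integrating from $-\infty$. If $\lambda\tau>1$, integrating backward gives exactly one solution in $L^2_\lambda(\real)$, and exactly one in $L^2_\lambda((-\infty,0])$ for each value of $u(0)$. In every case, Young's inequality shows that $e^{\lambda t}u\in H^1(J)$ is a bounded linear function of the data. In particular, $e^{\lambda t}u$ tends to zero at the infinite ends of $J$.

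\subsection{Two classical results}
The Baillon--Haddad theorem~\cite[Chapter 18]{BC17} states that if $\Psi$ is the gradient of a convex function and is $1$-Lipschitz, then
\begin{equation}\label{eq:coco}
\|\Psi(y)-\Psi(y')\|^2\le(\Psi(y)-\Psi(y'))^\top(y-y').
\end{equation}
Equivalently, $2\Psi-\Id$ is $1$-Lipschitz.

The second result is used only in Section~7. It combines the existence of a free smooth isometric embedding with the perturbation theorem for such embeddings.
\begin{theorem}[Nash~\cite{N56}, G\"unther~\cite{G89}]\label{thm:nash}
Let $\Gamma_0$ be a $C^\infty$ Riemannian metric on a torus. There are $N$ and $C$ such that every metric sufficiently close to $\Gamma_0$ in $C^5$ equals $D\iota^\top D\iota$ for some map $\iota$ from the torus to $\real^N$ with $\|\iota\|_{C^4}\le C$.
\end{theorem}

\section{PROBLEM STATEMENT}
We use the layered architecture of~\cite{BL26} with a linear visible layer, and give each hidden layer a time constant as in~\cite{K21}.
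\begin{definition}[Recurrent EBM]\label{def:ebm}
Let $L\ge2$. The visible state is $x\in\real^n$ and the hidden state is $y=(x_{(2)},\dots,x_{(L)})\in\real^m$. Hidden layer $h$ has a time constant $\tau_h>0$ and a convex $C^1$ primitive $\lagr_h$, whose gradient $\Psi_h$ is $1$-Lipschitz. Consecutive layers interact through matrices $W_{h(h+1)}=W_{(h+1)h}^\top$.

Put $\lagr(y)=\sum_{h\ge2}\lagr_h(x_{(h)})$, $\Psi=\nabla\lagr$ and $T=\operatorname{diag}(\tau_2\Id,\dots,\tau_L\Id)$. Let $A\in\real^{m\times n}$ have first block $W_{21}$ and all other blocks zero. Let $B\in\real^{m\times m}$ be the symmetric block tridiagonal matrix with zero diagonal blocks and off-diagonal blocks $W_{h(h+1)}$, $h\ge2$. The dynamics are
\begin{equation}\label{eq:ebm}
\dot x=-x+A^\top\Psi(y),\qquad T\dot y=-y+Ax+B\Psi(y),
\end{equation}
and the energy is
\begin{equation}\label{eq:energy}
\En(x,y)=\tfrac12\|x\|^2+y^\top\Psi(y)-\lagr(y)-\Psi(y)^\top Ax-\tfrac12\Psi(y)^\top B\Psi(y).
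\end{equation}
\end{definition}
The recurrent model of~\cite{BL26} has $T=\Id$. The activations $\tanh$, ReLU and softmax are all $1$-Lipschitz. An $\ell_h$-Lipschitz activation is brought to this form by using $\sqrt{\ell_h}\,x_{(h)}$ as the state, which multiplies the adjacent weights by $\sqrt{\ell_h}$. Biases can be removed by translating the states, since we do not assume $\Psi(0)=0$. The vector field is globally Lipschitz, so solutions are unique and exist for all times.

Given a static map $\chi:\real^n\to\real^m$, we call
\begin{equation}\label{eq:ph}
\dot x=-Q(x)\nabla\En_\chi(x),\qquad \En_\chi(x)=\En(x,\chi(x)),\qquad Q+Q^\top\succ0,
\end{equation}
a \emph{hybrid port-Hamiltonian EBM}. In~\cite{BL26} the map $\chi$ is computed layer by layer in one forward pass. Here it may be any function of the visible state.

\begin{definition}[Exact static reduction]\label{def:red}
For a locally Lipschitz map $\chi:\real^n\to\real^m$, put $f_\chi(x)=-x+A^\top\Psi(\chi(x))$. We call $\chi$ an \emph{exact static reduction} of~\eqref{eq:ebm}, with rate $\lambda>0$, if:
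\begin{itemize}
\item[(i)] its graph is invariant and contains every bounded complete solution;
\item[(ii)] for every solution $(x,y)$ there is a solution of $\dot{\bar x}=f_\chi(\bar x)$ such that
\[
\|x(t)-\bar x(t)\|+\|y(t)-\chi(\bar x(t))\|=O(e^{-\lambda t})\qquad\text{as }t\to+\infty.
\]
\end{itemize}
\end{definition}

\begin{problem}\label{prob}
Determine for which time constants and weights a recurrent EBM is guaranteed to have an exact static reduction, and which vector fields arise as reduced dynamics $f_\chi$.
\end{problem}

\section{EXACT STATIC REDUCTION}
We first show that the dynamics on any invariant graph have the form~\eqref{eq:ph}. The reason is the familiar one that a gradient flow restricts to a gradient flow on an invariant submanifold. See~\cite{NLG26} for a related observation on low-rank symmetric networks.

\begin{proposition}[Hidden layers induce a metric]\label{prop:metric}
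Let $\chi$ be locally Lipschitz with invariant graph, and put $\hat\Psi=\Psi\circ\chi$ and $\Gamma=\Id+D\hat\Psi^\top T D\chi$. Then, almost everywhere, $\Gamma$ is symmetric and
\begin{equation}\label{eq:metric}
\Id\preceq\Gamma\preceq\Id+D\chi^\top TD\chi,\qquad f_\chi=-\Gamma^{-1}\nabla\En_\chi .
\end{equation}
If $\chi$ and $\Psi$ are $C^1$, then $\Gamma$ is continuous and~\eqref{eq:metric} holds everywhere.
\end{proposition}
\begin{proof}
Consider a point where $\chi$ and $\hat\Psi$ are differentiable. Invariance gives $TD\chi f_\chi=-\chi+Ax+B\hat\Psi$. Differentiating~\eqref{eq:energy} along the graph yields
\[
\nabla\En_\chi=(x-A^\top\hat\Psi)+D\hat\Psi^\top(\chi-Ax-B\hat\Psi)=-\Gamma f_\chi .
\]
The field $D\chi^\top T\hat\Psi$ is the gradient of $\sum_h\tau_h\lagr_h\circ\chi_h$, so its distributional curl vanishes. Mollifying $\chi$ shows that this curl is $D\chi^\top TD\hat\Psi-D\hat\Psi^\top TD\chi$. Hence $\Gamma$ is symmetric a.e. Finally, each $\Psi_h$ is monotone and $1$-Lipschitz, so $0\le(D\hat\Psi_hv)^\top D\chi_hv\le\|D\chi_hv\|^2$ for all $v$. Summing with weights $\tau_h$ gives the bounds.
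\end{proof}

Existence of an invariant graph rests on an inequality for the linear part of~\eqref{eq:ebm},
\begin{equation}\label{eq:lin}
\dot\xi=-\xi+A^\top v,\qquad T\dot\eta=-\eta+A\xi+Bv .
\end{equation}
For $\lambda\ge1$ with $\Lambda:=\Id-\lambda T\succ0$, define
\[
\theta=\|\Lambda^{-1/2}B\Lambda^{-1/2}\|,\qquad \nu=1-\lambda\tau_2,\qquad
\langle v,\eta\rangle_\Lambda=\int_Je^{2\lambda t}\,v^\top\Lambda\eta\,dt .
\]
Changing the sign of every second layer maps $B$ to $-B$ and fixes $\Lambda$. Hence $\lambda T+B\prec\Id$ implies $\theta<1$, and $\lambda T+B\preceq\Id$ implies $\theta\le1$.

\begin{lemma}[The visible loop is dissipative]\label{lem:key}
Let $\xi,\eta,v\in L^2_\lambda(J)$ satisfy~\eqref{eq:lin}. Let $\zeta,\rho\in L^2_\lambda(J)$ solve $\tau_2\dot\zeta=-\zeta+\xi$ and $T\dot\rho=-\rho+Bv$. Then $\eta=A\zeta+\rho$ and
\begin{equation}\label{eq:key}
\langle v,\eta\rangle_\Lambda\le\theta\|v\|_\Lambda^2
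+\nu\Big[\xi(0)^\top\zeta(0)-\frac{1-\tau_2}{2}\|\zeta(0)\|^2\Big]
-\nu\tau_2\int_J\Big\|\frac{d}{dt}(e^{\lambda t}\zeta)\Big\|^2dt,
\end{equation}
where the bracket is omitted if $J=\real$. If $J=(-\infty,0]$, then also $\|T^{1/2}\rho(0)\|^2\le\frac12\theta^2\|v\|_\Lambda^2$.
\end{lemma}
\begin{proof}
Only the first block of $A$ is nonzero, so $TA=\tau_2A$ and $\Lambda A=\nu A$. Thus $A\zeta+\rho$ solves the equation for $\eta$, and equals $\eta$ by uniqueness.

Multiply all functions by $e^{\lambda t}$, keeping their names and dropping the weight from the integrals. With $\mu=\lambda-1\ge0$,
\[
A^\top v=\dot\xi-\mu\xi,\qquad \xi=\tau_2\dot\zeta+\nu\zeta,\qquad T\dot\rho+\Lambda\rho=Bv .
\]
We treat $J=(-\infty,0]$. For $J=\real$ the boundary terms are absent. Integrating by parts and using $\tau_2\mu+\nu=1-\tau_2$, we obtain
\begin{align*}
\frac1\nu\langle v,A\zeta\rangle_\Lambda
&=\int(\dot\xi-\mu\xi)^\top\zeta
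=\xi(0)^\top\zeta(0)-\int(\tau_2\dot\zeta+\nu\zeta)^\top(\dot\zeta+\mu\zeta)\\
&=\xi(0)^\top\zeta(0)-\frac{1-\tau_2}{2}\|\zeta(0)\|^2-\tau_2\int\|\dot\zeta\|^2-\mu\nu\int\|\zeta\|^2 .
\end{align*}
Multiplying the equation for $\rho$ by $\rho$ gives
\[
\tfrac12\|T^{1/2}\rho(0)\|^2+\|\rho\|_\Lambda^2=\int\rho^\top Bv\le\theta\|\rho\|_\Lambda\|v\|_\Lambda .
\]
This implies the bound on $\rho(0)$. It also implies $\|\rho\|_\Lambda\le\theta\|v\|_\Lambda$, so that $\langle v,\rho\rangle_\Lambda\le\theta\|v\|_\Lambda^2$. Adding the two contributions proves~\eqref{eq:key}.
\end{proof}

\begin{theorem}[Exact reduction of recurrent EBMs]\label{thm:red}
Let the EBM of Definition~\ref{def:ebm} satisfy
\begin{equation}\label{eq:cond}
T+B\prec\Id,
\end{equation}
and fix $\lambda>1$ with $\lambda T+B\prec\Id$. Then, for every $W_{12}$, there is an exact static reduction $\chi$ with rate $\lambda$. The map $T^{1/2}\chi$ is Lipschitz with constant
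\[
k=\frac{2\sqrt{\tau_2}\,\|W_{12}\|}{1-\tau_2}+\frac{\theta}{2\sqrt{1-\theta}} .
\]
The reduced dynamics have the form~\eqref{eq:ph} a.e., with $Q$ symmetric and $(1+k^2)^{-1}\Id\preceq Q\preceq\Id$. If $\Psi$ is $C^1$, then $\chi$ is $C^1$, $Q$ is continuous, and~\eqref{eq:ph} holds everywhere.
\end{theorem}
\begin{proof}
The diagonal blocks of $B$ vanish, so $\Lambda\succ0$ and $\theta<1$. Since $1<\lambda<1/\tau_h$ for all $h$, Section~\ref{sec:weighted} shows that~\eqref{eq:lin} defines a bounded operator $G:v\mapsto\eta$ on $L^2_\lambda(J)$. On the half-line we impose $\xi(0)=0$ in this definition.

\emph{Step 1: a contraction.} By~\eqref{eq:key}, $\langle v,Gv\rangle_\Lambda\le\theta\|v\|_\Lambda^2$. Hence $2-G$ is invertible by the Lax--Milgram theorem, and
\[
\|(2-G)v\|_\Lambda^2-\|Gv\|_\Lambda^2=4\|v\|_\Lambda^2-4\langle v,Gv\rangle_\Lambda\ge4(1-\theta)\|v\|_\Lambda^2 .
\]
As $2-G$ is bounded, $K=G(2-G)^{-1}$ has norm less than one. Let $P$ be a map on $L^2_\lambda(J)$ such that $R=2P-\Id$ is $1$-Lipschitz. The classical loop transformation gives
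\begin{equation}\label{eq:fix}
\eta=GP(\eta)+c\quad\Longleftrightarrow\quad\eta=KR(\eta)+2(2-G)^{-1}c .
\end{equation}
The right-hand side is a contraction, so there is exactly one solution for each $c$.

\emph{Step 2: the graph.} Take $J=(-\infty,0]$ and $P(y)=\Psi\circ y$. The map $R$ is $1$-Lipschitz by~\eqref{eq:coco}, because $\Lambda$ is scalar on each layer. The solutions of~\eqref{eq:ebm} in $L^2_\lambda(J)$ with $x(0)=x_0$ correspond to the solutions of $y=GP(y)+c$, where $c$ is linear in $x_0$. So there is exactly one, and we put $\chi(x_0)=y(0)$.

The graph of $\chi$ is thus the set of states whose backward solution belongs to $L^2_\lambda(J)$. This property is preserved by time shifts, and it holds for bounded complete solutions. This proves Definition~\ref{def:red}(i).

\emph{Step 3: the Lipschitz bound.} Let $(\xi,\eta)$ be the difference of two backward solutions on the graph, and let $v$ be the difference of their activations. By~\eqref{eq:coco}, $\|v\|_\Lambda^2\le\langle v,\eta\rangle_\Lambda$. Since $\nu\le1-\tau_2$, inequality~\eqref{eq:key} gives
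\[
0\le(1-\theta)\|v\|_\Lambda^2\le\nu\Big[\xi(0)^\top\zeta(0)-\frac{1-\tau_2}{2}\|\zeta(0)\|^2\Big]\le\tfrac12\|\xi(0)\|^2 .
\]
Together with the last assertion of Lemma~\ref{lem:key}, this yields
\[
\|\zeta(0)\|\le\frac{2\|\xi(0)\|}{1-\tau_2},\qquad \|T^{1/2}\rho(0)\|\le\frac{\theta\|\xi(0)\|}{2\sqrt{1-\theta}} .
\]
As $\eta=A\zeta+\rho$, we get $\|T^{1/2}\eta(0)\|\le k\|\xi(0)\|$. Proposition~\ref{prop:metric} now gives~\eqref{eq:ph} and the bounds on $Q=\Gamma^{-1}$.

\emph{Step 4: tracking.} Let $(x,y)$ be a solution for $t\ge0$, and extend it as a constant to $t<0$. The function $(x+\xi,y+\eta)$ solves~\eqref{eq:ebm} on $\real$ exactly when $(\xi,\eta)$ solves~\eqref{eq:lin} with
\[
v=P(\eta):=\Psi(y+\eta)-\Psi(y)
\]
and with an additive forcing that is constant for $t<0$ and zero for $t>0$. This forcing belongs to $L^2_\lambda(\real)$. Moreover $P(0)=0$ and $2P-\Id$ is $1$-Lipschitz. Step~1 provides a solution $(\xi,\eta)\in L^2_\lambda(\real)$. The trajectory $(x+\xi,y+\eta)$ belongs to $L^2_\lambda((-\infty,0])$, so it lies on the graph. Since $e^{\lambda t}(\xi,\eta)\to0$, Definition~\ref{def:red}(ii) holds.

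\emph{Step 5: smoothness.} Let $\Psi$ be $C^1$, and write the equation of Step~2 as $y=KR(y)+Cx_0$. Multiplication by $DR(y)=2D\Psi(y)-\Id$ has norm at most one. For $e\in\real^n$, put $w=(\Id-K\,DR(y))^{-1}Ce$. Then $y+sw$ satisfies the equation at $x_0+se$ up to the error
\[
K\big[R(y+sw)-R(y)-s\,DR(y)w\big],
\]
which is $o(s)$ by dominated convergence. Because~\eqref{eq:fix} is a contraction, $w$ is the derivative of $x_0\mapsto y$ in the direction $e$. If $y'\to y$, then $(DR(y')-DR(y))w\to0$, again by dominated convergence, so $w$ is continuous in $x_0$. In the same way, $x_0\mapsto\Psi\circ y$ has the continuous directional derivative $D\Psi(y)w$. Finally, $\chi(x_0)$ is a bounded linear function of $(x_0,\Psi\circ y)$, so $\chi$ is $C^1$.
\end{proof}

The tracking rate exceeds the leak rate of the visible layer. The map $\chi$ includes the feedback from deeper layers, so in general it differs from the forward pass used in~\cite{BL26}.

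\section{SHARPNESS OF THE THRESHOLD}
One might expect the weaker condition $\|B\|<1$ to suffice. Indeed, the difference $\eta$ of two hidden trajectories driven by the same visible signal satisfies
\begin{equation}\label{eq:contr}
\frac12\frac{d}{dt}\,\eta^\top T\eta\le-(1-\|B\|)\|\eta\|^2 .
\end{equation}
Under that condition each clamped visible state has one globally attracting hidden equilibrium, and the adiabatic model is well defined. We show that this is not enough.

Fix $L\ge3$, time constants $\tau_2,\dots,\tau_L\in(0,1]$ and numbers $\sigma_2,\dots,\sigma_{L-1}>0$. Let $\mathcal N$ be the class of recurrent EBMs with these time constants and with $\|W_{h(h+1)}\|\le\sigma_h$ for $h\ge2$. The widths, the activations and $W_{12}$ are free. Define
\[
\gamma=\lambda_{\max}\begin{pmatrix}\tau_2&\sigma_2&&\\ \sigma_2&\tau_3&\ddots&\\ &\ddots&\ddots&\sigma_{L-1}\\ &&\sigma_{L-1}&\tau_L\end{pmatrix}.
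\]

\begin{theorem}[Sharp threshold]\label{thm:sharp}
For the class $\mathcal N$ the following hold.
\begin{itemize}
\item[(i)] If $\gamma<1$, every member has an exact static reduction.
\item[(ii)] If $\gamma\le1$, then in every member two bounded complete solutions that have the same visible state at one time coincide.
\item[(iii)] If $\gamma>1$, both conclusions fail for a member with $n=1$, $\|B\|<1$ and smooth, bounded, elementwise activations. This member has an orbit connecting two equilibria whose visible component is not monotone, and therefore solves no scalar autonomous equation with continuous right-hand side.
\end{itemize}
\end{theorem}
\begin{proof}
Bounding each block by its norm gives $T+B\preceq\gamma\Id$, so (i) follows from Theorem~\ref{thm:red}.

For (ii), note that $\gamma\le1$ forces $\tau_h<1$ for all $h$, because every $\sigma_h$ is positive. Thus Lemma~\ref{lem:key} applies with $\lambda=1$ and $\theta\le1$. Apply it on $(-\infty,0]$ to the difference of two bounded complete solutions with $\xi(0)=0$. Since $\|v\|_\Lambda^2\le\langle v,\eta\rangle_\Lambda$, the last integral in~\eqref{eq:key} vanishes. Hence $e^t\zeta$ is constant and square integrable, so $\zeta=0$ and $\xi=0$ for $t\le0$. We also have $\pm B\preceq\Id-T$, so $\|B\|<1$. Boundedness of $\eta$ and~\eqref{eq:contr} then give $\eta=0$.

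It remains to prove (iii).

\emph{Step 1: a slow hidden mode.} Write the matrix defining $\gamma$ as $T_0+\Sigma$, with $T_0$ its diagonal part. Since $T_0\preceq\Id$, by continuity there is $s\in(0,1)$ with
\[
1<\lambda_{\max}(T_0+s\Sigma)<1+\min_h\tau_h .
\]
Then $B_0=s\Sigma$ has norm less than one, and
\[
\mu=\min_{q\ne0}\frac{q^\top(\Id-B_0)q}{q^\top T_0q}\in(0,1).
\]
By the Perron--Frobenius theorem, $-\mu$ is the simple leading eigenvalue of $T_0^{-1}(B_0-\Id)$, and it has a positive eigenvector $v=(v_2,\dots,v_L)$.

\emph{Step 2: the network.} Let $\psi$ be smooth and odd, with $0\le\psi'\le1$, $\psi(p)=p$ for $|p|\le\frac12$, and $\psi(p)=1$ for $p\ge2$. Then $p=4$ is the only positive solution of $p=4\psi(p)$. All hidden units use $\psi$. Layer $2$ has two units $(p,c_2)$, and each deeper layer has one unit $c_h$. Put
\[
W_{12}=(2,\ \varepsilon^2),\qquad W_{23}=(-\varepsilon,\ s\sigma_2)^\top,\qquad W_{h(h+1)}=s\sigma_h\quad(h\ge3).
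\]
For small $\varepsilon>0$ this network belongs to $\mathcal N$ and has $\|B\|<1$. Write $c_h=\varepsilon q_h$, and let $e_h$ be the coordinate vector of $q_h$. As long as all $|c_h|\le\frac12$, the dynamics are
\begin{equation}\label{eq:ex}
\frac{d}{dt}\begin{pmatrix}x\\q\end{pmatrix}
=M_\varepsilon\begin{pmatrix}x\\q\end{pmatrix}+\psi(p)\begin{pmatrix}2\\-T_0^{-1}e_3\end{pmatrix},
\qquad \tau_2\dot p=-p+2x-\varepsilon^2q_3,
\end{equation}
where
\[
M_\varepsilon=\begin{pmatrix}-1&\varepsilon^3e_2^\top\\ \varepsilon T_0^{-1}e_2&T_0^{-1}(B_0-\Id)\end{pmatrix}.
\]
Regard~\eqref{eq:ex} as a system on the whole space, smooth in $\varepsilon$ up to $\varepsilon=0$. The matrix $M_0$ is Hurwitz and $|\psi|\le1$. Hence all solutions that are bounded in the past obey a common bound on $\real$, independent of small $\varepsilon$. For small $\varepsilon>0$ they satisfy $|\varepsilon q_h|\le\frac12$, so they are solutions of the network.

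\emph{Step 3: the case $\varepsilon=0$.} The origin is hyperbolic with one unstable direction, in which $x$ and $p$ have the same sign. Consider the unstable branch with $x,p>0$. The pair $(x,p)$ solves a planar system whose Jacobian has nonnegative off-diagonal entries, so $\dot x$ and $\dot p$ stay positive. Hence $(x,p)\to(2,4)$. Fix $t_0$ with $x(t_0)>\frac32$ and $p(t_0)>\frac52$.

Let $(x^*_\varepsilon,q^*_\varepsilon)$ be the rest point of the first equation in~\eqref{eq:ex} when $\psi(p)$ is replaced by $1$. At $\varepsilon=0$, the amplitude $a=v^\top T_0(q-q_0^*)$ of the slow mode is bounded and satisfies $\dot a=-\mu a+v_3(1-\psi(p))$. Therefore
\begin{equation}\label{eq:amp}
a(t_0)=v_3\int_{-\infty}^{t_0}e^{-\mu(t_0-t)}\big(1-\psi(p(t))\big)\,dt>0 .
\end{equation}

\emph{Step 4: overshoot.} The unstable branch depends continuously on $\varepsilon$. Parametrize it so that its state at time $t_0$ converges to that of Step~3. For small $\varepsilon$ it cannot leave the region $\{x\ge\frac32,\ p\ge\frac52\}$ after $t_0$, since on the two faces $\dot x$ and $\tau_2\dot p$ are at least $\frac12-O(\varepsilon^2)$, respectively. Thus $\psi(p)=1$ for $t\ge t_0$, and $w=(x-x^*_\varepsilon,\,q-q^*_\varepsilon)$ solves $\dot w=M_\varepsilon w$.

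Because $\mu<1$, the leading eigenvalue of $M_0$ is $-\mu$. It is simple, with left eigenvector $(0,T_0v)$. So the leading eigenvalue $-\mu_\varepsilon$ of $M_\varepsilon$ has a left eigenvector $l_\varepsilon\to(0,T_0v)$, and~\eqref{eq:amp} gives $l_\varepsilon^\top w(t_0)>0$ for small $\varepsilon$. For $\varepsilon>0$, the matrix $M_\varepsilon$ is irreducible with nonnegative off-diagonal entries. Hence $l_\varepsilon$ and the leading right eigenvector are positive, and
\[
x(t)-x^*_\varepsilon=(C+o(1))\,e^{-\mu_\varepsilon t}\qquad\text{with }C>0 .
\]
The visible state starts from $0$ and approaches $x^*_\varepsilon>0$ from above, so it is not monotone. At some finite time it equals $x^*_\varepsilon$, the visible state of the limiting equilibrium. Thus two different bounded complete solutions share a visible state, and no graph over $x$ contains both.
\end{proof}

For uniform parameters $\tau_h=\tau$ and $\sigma_h=\sigma$, the condition $\gamma<1$ reads
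\[
\tau+2\sigma\cos(\pi/L)<1 .
\]
If $T=\Id$, then $\gamma>1$ for all positive $\sigma_h$. In the recurrent model of~\cite{BL26}, arbitrarily weak coupling to a second hidden layer can therefore rule out every first-order description of the visible layer.

\section{ONE HIDDEN LAYER WITH EQUAL TIME CONSTANTS}
The case $L=2$, $T=\Id$ lies on the boundary of~\eqref{eq:cond}, where the contraction above is lost. Here the reduction survives in a different coordinate, and it involves exactly the feedforward hybrid energy of~\cite{BL26},
\[
\En_{\mathrm{ff}}(z)=\En(z,Az)=\tfrac12\|z\|^2-g(z),\qquad g(z)=\lagr(Az).
\]
The coordinate $z$ is a low-pass filter of the visible state. Every solution of
\begin{equation}\label{eq:S}
\dot z=x-z,\qquad \dot x=-x+\nabla g(z)
\end{equation}
gives a solution $(x,Az)$ of~\eqref{eq:ebm}.

System~\eqref{eq:S} is the damped mechanical system $\ddot z+2\dot z+\nabla\En_{\mathrm{ff}}(z)=0$, and convexity of $g$ says that none of its modes is underdamped. Invariant graphs for strongly damped systems are classical~\cite{Mo87,L88}, as is the use of convexity in discounted Hamiltonian systems~\cite{R76}. Critical damping is allowed here, so there need not be a spectral gap. We obtain smoothness from a Riccati comparison of the kind used for horospheres in nonpositive curvature~\cite{HI77}.

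\begin{theorem}[Reduction to the feedforward hybrid energy]\label{thm:one}
Let $L=2$ and $T=\Id$, let $\Psi$ be bounded and $C^1$, and put $r=\sup\|\nabla g\|$. There is a convex function $\phi\in C^2(\real^n)$, with $\|\nabla\phi\|\le r$ and $D^2\phi\preceq\|W_{12}\|\Id$, that has the following properties.
\begin{itemize}
\item[(i)] For every solution of the hybrid port-Hamiltonian EBM
\begin{equation}\label{eq:mirror}
\dot z=-\big(\Id+D^2\phi(z)\big)^{-1}\nabla\En_{\mathrm{ff}}(z),
\end{equation}
the pair $(x,y)=(\nabla\phi(z),Az)$ solves~\eqref{eq:ebm}, and $x=z+\dot z$.
\item[(ii)] Every bounded complete solution of~\eqref{eq:ebm} arises in this way. Every solution approaches the set $\{(\nabla\phi(z),Az):z\in\real^n\}$ with error $O(te^{-t})$.
\item[(iii)] If $D^2g\succ0$ everywhere, every solution of~\eqref{eq:ebm} differs by $O(te^{-t})$ from one of the solutions in (i).
\end{itemize}
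\end{theorem}
\begin{proof}
Put $a=\|A\|$ and $H=D^2g$, so that $0\preceq H\preceq a^2\Id$.

\emph{Step 1: the Riccati equation.} Along any solution of~\eqref{eq:S}, let $Y$ solve $\ddot Y=HY$, with $Y=\Id$ and $\dot Y=0$ at some initial time. For each $v$, the function $\|Yv\|^2$ is convex with zero initial slope, so $\|Yv\|\ge\|v\|$. Hence $P=\dot YY^{-1}$ exists at all later times, and it solves
\begin{equation}\label{eq:ric}
\dot P=H-P^2
\end{equation}
with initial value zero. It is symmetric by uniqueness. The identity
\begin{equation}\label{eq:pos}
Y^\top PY=Y^\top\dot Y=\int\big(\dot Y^\top\dot Y+Y^\top HY\big)\,dt
\end{equation}
shows that $P\succeq0$. The largest eigenvalue $\delta$ of $P$ satisfies $\dot\delta\le a^2-\delta^2$, so $P\preceq a\Id$.

\emph{Step 2: an evolving graph.} Start~\eqref{eq:S} at $(z,x)=(z_0,0)$. Then $\partial z/\partial z_0=e^{-t}Y$ and $\partial x/\partial z_0=e^{-t}\dot Y$. The first matrix has inverse bounded by $e^t$, so $z_0\mapsto z(t)$ is a diffeomorphism by Hadamard's global inverse theorem. The image of $\{x=0\}$ at time $t\ge0$ is therefore a graph $x=p_t(z)$, jointly $C^1$ in $(t,z)$. It satisfies $\|p_t\|\le r$, $Dp_t=P$, and
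\[
\partial_tp_t+Dp_t\,(p_t-z)=-p_t+\nabla g .
\]
For any solution of~\eqref{eq:S}, it follows that $d=x-p_t(z)$ obeys
\begin{equation}\label{eq:defect}
\dot d=-(\Id+Dp_t(z))\,d .
\end{equation}
Applying this to the solutions that start on the graph of $p_s$ gives $\|p_{t+s}-p_t\|\le re^{-t}$. Thus $p_t$ converges uniformly to a map $p$. The time-$s$ flow takes the graph of $p_t$ to that of $p_{t+s}$ whenever $t+s\ge0$, so the graph of $p$ is invariant.

\emph{Step 3: convergence of the derivatives.} Fix $S>0$. Along the solution through $(z,x)$ at time $0$, let $P^S$ solve~\eqref{eq:ric} with $P^S(-S)=0$. Its value at time $0$, denoted $\Pi_S(z,x)$, is continuous in $(z,x)$.

Let $P\succeq0$ be another solution of~\eqref{eq:ric} on $[-S,0]$. The difference $\Delta=P-P^S$ satisfies
\[
\dot\Delta=-\tfrac12(P+P^S)\Delta-\tfrac12\Delta(P+P^S)=-P^S\Delta-\Delta P^S-\Delta^2 .
\]
The first form shows that $\Delta$ stays positive semidefinite. The second shows that its largest eigenvalue satisfies $\dot\delta\le-\delta^2$, so that $\delta(0)\le1/S$. Consequently,
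\begin{equation}\label{eq:sandwich}
0\preceq Dp_t(z)-\Pi_S(z,p_t(z))\preceq\Id/S\qquad(t\ge S).
\end{equation}
As $S$ is arbitrary, $Dp_t$ is locally uniformly Cauchy. Hence $p$ is $C^1$, with $Dp$ symmetric and $0\preceq Dp\preceq a\Id$. We can therefore write $p=\nabla\phi$.

\emph{Step 4: proof of (i) and (ii).} Invariance of the graph means $Dp\,(p-z)=-p+\nabla g$, that is,
\begin{equation}\label{eq:inv}
(\Id+Dp)(p-z)=-\nabla\En_{\mathrm{ff}} .
\end{equation}
So~\eqref{eq:mirror} is the equation $\dot z=p(z)-z$, and (i) follows.

Given a solution $(x,y)$ of~\eqref{eq:ebm}, let $z$ solve $\dot z=x-z$. Then $y-Az$ is a constant vector times $e^{-t}$. As in~\eqref{eq:defect}, the defect $d=x-p(z)$ obeys
\[
\dot d=-(\Id+Dp(z))\,d+A^\top\big(\Psi(y)-\Psi(Az)\big).
\]
The last term is $O(e^{-t})$, so $d=O(te^{-t})$. If the solution is bounded complete, choose $z$ bounded on $\real$. Then $y=Az$, and boundedness of $d$ forces $d=0$.

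\emph{Step 5: proof of (iii).} If $H\succ0$, then $\Pi_1\succ0$ by~\eqref{eq:pos}, and $Dp\succ0$ by~\eqref{eq:sandwich}. The function $z$ of Step~4 is bounded for $t\ge0$, because $\Psi$ is bounded. Thus $Dp\succeq c\Id$, for some $c>0$, on a ball containing the unit neighborhood of $z([0,\infty))$.

Let $z_j$ solve~\eqref{eq:mirror} with $z_j(j)=z(j)$, and put $w=e^t\|z-z_j\|$. Since $\dot z=p(z)-z+d$, we have $\dot w\ge cw-C(1+t)$ as long as $\|z-z_j\|\le1$. Integrating backward from $t=j$ gives $w\le C'(1+t)$, with $C'$ independent of $j$. This bound persists on $[t_0,j]$, where $t_0$ is chosen so that $C'(1+t)e^{-t}<1$ for $t\ge t_0$. A subsequence of the $z_j$ converges to a solution $\bar z$ of~\eqref{eq:mirror} with $z-\bar z=O(te^{-t})$. Together with Step~4, this proves (iii).
\end{proof}

The hypothesis in (iii) holds for $\tanh$ when $W_{21}$ is injective, and for softmax when the rows of $W_{21}$ affinely span $\real^n$. The metric in~\eqref{eq:mirror} has condition number at most $1+\|W_{12}\|$, and $r$ is the invariance radius of~\cite{BL26}. For one hidden layer, the identity $x=z+\dot z$ also answers the temporal alignment question raised in~\cite{BL26}: the recurrent visible state is the hybrid state advanced by one Euler step of unit length.

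\section{WHICH PORT-HAMILTONIAN MODELS ARE RECURRENT EBMs}
We turn to the second part of Problem~\ref{prob}. Proposition~\ref{prop:metric} produces only symmetric metrics, whereas~\eqref{eq:ph} allows a skew part. For nondegenerate fields, this restriction matters only at the equilibria.

\begin{theorem}[Realization by three layers]\label{thm:conv}
Let $f=-Q\nabla V$, where $Q$ and $V$ are $C^\infty$ on $\real^n$ and $Q+Q^\top\succ0$. Let $\mathcal K$ be a closed ball in which all critical points of $V$ are nondegenerate. For recurrent EBMs with $C^1$ activations, the following are equivalent.
\begin{itemize}
\item[(a)] At every equilibrium $x^*\in\mathcal K$, the matrix $Df(x^*)$ is diagonalizable over $\real$.
\item[(b)] For some $\varepsilon>0$, some recurrent EBM has an invariant $C^1$ graph $y=\chi(x)$ with $f_\chi=\varepsilon f$ on $\mathcal K$.
\item[(c)] For every sufficiently small $\varepsilon>0$, some recurrent EBM with $L=3$ and $T=\Id$ has a $C^1$ exact static reduction with $f_\chi=\varepsilon f$ on $\mathcal K$.
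\end{itemize}
\end{theorem}
Metrics that turn a given Lyapunov function into a gradient potential were constructed in~\cite{BCF12} away from equilibria, and by Brooks and Maas~\cite{BM22} near them. Step~1 below adjusts the potential to meet the condition of~\cite{BM22} and then uses their tensor formula. Combining Nash's theorem with a confining potential follows Tao~\cite{T17}. The additional difficulty here is that the embedding must respect the layered architecture and return $x$ itself on the visible layer.
\begin{proof}
Clearly (c) implies (b). Under (b), Proposition~\ref{prop:metric} gives $\nabla\En_\chi=-\Gamma f_\chi$ with $\Gamma$ continuous. At an equilibrium $x^*\in\mathcal K$, the gradient $\nabla\En_\chi$ is therefore differentiable, with derivative $-\varepsilon\Gamma(x^*)Df(x^*)$. A second derivative is symmetric. Hence $Df(x^*)$ is self-adjoint for the inner product $\Gamma(x^*)$, which gives (a).

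We now assume (a) and prove (c).

\emph{Step 1: removing the skew part.} There are finitely many equilibria in $\mathcal K$, and some neighborhood of $\mathcal K$ contains no others. Translate one of them to $0$, and put $M=Df(0)$ and $H_0=D^2V(0)$. By (a), there is $\Gamma_0\succ0$ such that $H_1=-\Gamma_0M$ is symmetric. The matrix $M=-Q(0)H_0$ is invertible, so both quadratic forms
\[
x^\top H_0Mx=-(H_0x)^\top Q(0)H_0x,\qquad x^\top H_1Mx=-(Mx)^\top\Gamma_0Mx
\]
are negative definite.

For small $\kappa>0$, take a smooth logarithmic cutoff $\omega:\real^n\to[0,1]$ that equals $1$ near $0$, vanishes for $\|x\|\ge\kappa$, and satisfies $\|x\|\|\nabla\omega\|\le\kappa$. Replace $V$ by $V+\frac12\omega\,x^\top(H_1-H_0)x$. For $0<\|x\|\le\kappa$, the new potential satisfies
\[
\nabla V^\top f=x^\top\big((1-\omega)H_0+\omega H_1\big)Mx+O(\kappa)\|x\|^2<0 .
\]
Moreover, $\nabla V+\Gamma_0f$ now vanishes to second order at $0$. The components of $f$ are local coordinates there, so Taylor's formula gives $(\nabla V+\Gamma_0f)_i=\sum_{j,k}a_{ijk}f_jf_k$ with smooth coefficients $a_{ijk}=a_{ikj}$. The matrix field
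\[
\Gamma_{ij}=(\Gamma_0)_{ij}-\sum_k(a_{ijk}+a_{jik}-a_{kij})f_k
\]
is symmetric, is positive definite near $0$, and satisfies $\Gamma f=-\nabla V$. Carry this out at each equilibrium. Away from the equilibria, the same three properties hold for
\[
\Gamma=\Id-\frac{ff^\top}{\|f\|^2}-\frac{\nabla V\nabla V^\top}{\nabla V^\top f} .
\]
A partition of unity yields a smooth metric $\Gamma$ near $\mathcal K$ with $\Gamma f=-\nabla V$.

Outside a smaller neighborhood of $\mathcal K$, cut $V$ off to zero and interpolate $\Gamma$ to a constant. Redefine $f=-\Gamma^{-1}\nabla V$, which leaves $f$ unchanged on $\mathcal K$. Multiply $V$ and $\Gamma$ by a common constant so that $\Gamma\succeq2\Id$. Let $\mathcal C$ be a cube whose interior contains the supports of $V$ and $D\Gamma$.

\emph{Step 2: filtering and embedding.} Define
\[
z_\varepsilon(x)=\int_{-\infty}^0e^s\,\Phi_f^{\varepsilon s}(x)\,ds .
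\]
Differentiating along the flow gives
\begin{equation}\label{eq:filter}
z_\varepsilon(x)+\varepsilon Dz_\varepsilon(x)f(x)=x .
\end{equation}
The map $z_\varepsilon$ is the identity outside the support of $f$. Derivatives of $\Phi_f^t$ of each fixed order grow at most exponentially in $|t|$. By dominated convergence, $z_\varepsilon$ tends to the identity in $C^6$ as $\varepsilon\to0$. In particular, it is a diffeomorphism for small $\varepsilon$.

Identify opposite faces of $\mathcal C$ and apply Theorem~\ref{thm:nash} to the metric $\Gamma-\Id$. For small $\varepsilon$ we obtain periodic maps $\iota_\varepsilon:\real^n\to\real^N$, uniformly bounded in $C^4$, with
\[
Dz_\varepsilon^\top Dz_\varepsilon+D\iota_\varepsilon^\top D\iota_\varepsilon=\Gamma\qquad\text{on }\mathcal C .
\]
Put $c=\iota_\varepsilon\circ z_\varepsilon^{-1}$, $U=V\circ z_\varepsilon^{-1}$ and $\tilde f=(Dz_\varepsilon f)\circ z_\varepsilon^{-1}$. The functions $c$, $Dc$, $U$ and $\tilde f$ are bounded in $C^3$, uniformly in $\varepsilon$. Since $f$ and $V$ vanish outside $\mathcal C$, on all of $\real^n$ we have
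\begin{equation}\label{eq:emb}
(\Id+Dc^\top Dc)\tilde f=-\nabla U .
\end{equation}

\emph{Step 3: the network.} For $Z=(z,w)\in\real^n\times\real^N$, put $\eta=w-c(z)$ and $\beta=\eta/\sqrt{1+\|\eta\|^2}$. Define
\[
u_1=U-\beta^\top Dc\,\tilde f,\qquad u=\delta\sqrt{1+\|\eta\|^2}+\varepsilon u_1,\qquad
\lagr_2=\tfrac12\|Z\|^2-2u+\tfrac12\|\nabla u\|^2 .
\]
The derivatives of $u$ of orders one to three are uniformly $O(\delta+\varepsilon)$. Fix $\delta\in(0,1)$ so small that $\|D^2u\|\le1$ and $\frac12\Id\preceq D^2\lagr_2\preceq2\Id$ for all small $\varepsilon\le\delta$. By~\eqref{eq:emb},
\begin{equation}\label{eq:tan}
-\nabla u=-\varepsilon\nabla u_1=\varepsilon(\tilde f,\ Dc\,\tilde f)\qquad\text{on }\{\eta=0\}.
\end{equation}
Let layer $2$ have state $Z$ and primitive $\lagr_2$. Let layer $3$ have width $N$ and primitive $\frac12\|x_{(3)}\|^2$. Take $W_{12}=(\Id_n\ \ 0)$ and $W_{32}=(0\ \ \Id_N)$. The rescaling of Section~3 makes $\Psi_2$ $1$-Lipschitz without changing the visible dynamics, so we keep the present coordinates. With $X=(x,x_{(3)})$, the network is
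\[
\dot X=-X+\nabla\lagr_2(Z),\qquad \dot Z=-Z+X .
\]
Put $d=X-Z+\nabla u(Z)$. Since $\nabla\lagr_2=Z-2\nabla u+D^2u\,\nabla u$, the network becomes
\begin{equation}\label{eq:dZ}
\dot d=-(2\Id-D^2u)\,d,\qquad \dot Z=-\nabla u(Z)+d .
\end{equation}

\emph{Step 4: the reduction.} By~\eqref{eq:tan} and~\eqref{eq:dZ}, the set $\{d=0,\ \eta=0\}$ is invariant. On this set $\dot z=\varepsilon\tilde f(z)$ and $x=z+\varepsilon\tilde f(z)$. By~\eqref{eq:filter}, the latter identity says $z=z_\varepsilon(x)$. The set is therefore the graph of a $C^1$ map $\chi$ over the visible layer, and $f_\chi=\varepsilon f$.

We have $D\eta=(-Dc\ \ \Id)$, so $D\eta\,D\eta^\top\succeq\Id$. The function $D\eta\,\nabla u_1$ is bounded, is Lipschitz in $w$, and vanishes on $\{\eta=0\}$ by~\eqref{eq:tan}. Its norm is thus at most $C\|\beta\|$, uniformly in $\varepsilon$. If $C\varepsilon\le\delta/2$, then~\eqref{eq:dZ} gives
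\[
\frac{d}{dt}\|d\|\le-\|d\|,\qquad \frac{d}{dt}\|\eta\|\le-\frac\delta2\|\beta\|+C'\|d\| .
\]
On a bounded complete solution, these inequalities force first $d=0$ and then $\eta=0$. On an arbitrary solution they give $d=O(e^{-t})$ and $\eta\to0$. Eventually $\|\beta\|\ge\|\eta\|/2$, so $\eta=O(e^{-\delta t/4})$ and
\[
\dot z=\varepsilon\tilde f(z)+O(e^{-\delta t/4}).
\]
Take $\varepsilon$ so small that $\varepsilon\tilde f$ has Lipschitz constant at most $\delta/8$. Let $z_j$ solve $\dot z_j=\varepsilon\tilde f(z_j)$ with $z_j(j)=z(j)$. Gronwall's inequality, applied backward, gives $\|z-z_j\|\le C''e^{-\delta t/4}$ on $[0,j]$, uniformly in $j$. A subsequential limit of the $z_j$ obeys the same bound for all $t\ge0$. The full state is a Lipschitz function of $(z,\eta,d)$, so Definition~\ref{def:red}(ii) holds with rate $\delta/4$.
\end{proof}

The factor $\varepsilon$ disappears if all layers, including the visible one, are given time constant $\varepsilon$. The activation $\Psi_2$ is built from $f$. It is unbounded and in general not elementwise.

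\begin{remark}[Two layers do not suffice]
Let $L=2$ and $T=\Id$ in (b), and put $M=Df(x^*)$ at an equilibrium. Linearizing the definition of $f_\chi$ and the invariance equation gives $\Id+\varepsilon M=A^\top D\Psi\,D\chi$ and $D\chi\,(\Id+\varepsilon M)=A$. Hence $(\Id+\varepsilon M)^2=A^\top D\Psi A$ is symmetric. If $\varepsilon\|M\|<1$, then $\Id+\varepsilon M$ is the principal square root of this matrix, so $M$ is symmetric. For $n\ge2$ this is stronger than (a), so the depth in (c) cannot be lowered.
\end{remark}

\section{AN EXPLICIT EXAMPLE}
Take one visible unit and one $\tanh$ unit, with weight $a>0$ and hidden time constant $\tau$. The origin is an equilibrium. The adiabatic model, which is the feedforward hybrid EBM with $Q=1$, has eigenvalue $a^2-1$ there.

For $\tau<1$, Theorem~\ref{thm:red} applies for every $a$. Linearizing the invariance equation shows that $s=f_\chi'(0)$ solves
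\[
(s+1)(\tau s+1)=a^2 .
\]
It is the larger root, because $e^{st}$ must belong to $L^2_\lambda((-\infty,0])$. Thus $s\sim a/\sqrt\tau$ as $a\to\infty$. At any fixed $\tau$, the exact reduction persists while the adiabatic eigenvalue becomes too large by an unbounded factor.

For $\tau=1$, linearizing~\eqref{eq:inv} gives $\phi''(0)=a$, which attains the bound in Theorem~\ref{thm:one}. Equation~\eqref{eq:mirror} then has eigenvalue $(a^2-1)/(1+a)=a-1$, the leading eigenvalue of the recurrent network.

\section{CONCLUSIONS}
For a linear visible layer and $1$-Lipschitz hidden activations, the condition $T+B\prec\Id$ turns a recurrent EBM into a hybrid port-Hamiltonian EBM after an exponentially decaying transient. The metric accounts for the lag of the hidden layers. The condition does not involve the visible-hidden weights, and it is sharp in the sense of Theorem~\ref{thm:sharp}. With equal time constants, one bounded $C^1$ hidden layer still reduces in a filtered coordinate, while two hidden layers may admit no reduction. In the other direction, on a ball, with free activations and up to a change of speed, the only smooth nondegenerate port-Hamiltonian fields beyond the reach of $C^1$ reductions are those with complex eigenvalues or Jordan blocks at an equilibrium.

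We have not determined whether a Lipschitz reduction always exists at $\gamma=1$, what the threshold is for a nonlinear visible layer, or whether Theorem~\ref{thm:conv} holds approximately for a fixed elementwise activation.

\end{document}
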